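# Ghost Factors in Causal Panels: A Phase Transition for Surplus Factors and the Role of the Within Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies counterfactual imputation by principal components when more factors are fitted than the data contain. With complete data, surplus factors are known to be asymptotically harmless. We show that a single partially observed unit can overturn this conclusion, even with i.i.d. errors. Above a sharp and explicit threshold, the pairwise covariance matrix acquires ghost factors: eigenvectors that are created by the observation pattern and place a fixed share of their mass on the treated units. Fitting one of them makes the imputed values inconsistent. PCA then reports a spurious treatment effect, which we compute in closed form. Within-Transform-PCA (wi-PCA) has ghost factors too, but its estimate of the average treatment effect remains consistent on both sides of the threshold. Under Gaussian errors this estimate is $\sqrt T$-asymptotically normal, and we give confidence intervals that need only an upper bound on the number of factors. The results hold for any fixed number of treated units and general treatment patterns.

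**Keywords:** Factor Analysis, Number of Factors, Missing Data, Fixed Effects, Phase Transition, Treatment Effect

**JEL classification:** C14, C23, C38

## 1 Introduction

Factor models are a standard tool for imputing the untreated outcomes of treated units in large panels. The number of factors is unknown, and the usual advice is to err on the high side. An omitted factor causes bias, whereas a surplus factor is thought to add only a little noise.

Duan, Pelger, and Xiong (2024), henceforth DPX, report evidence that does not fit this advice. They compare two estimators that apply PCA to a covariance matrix built from pairwise observed periods. The first, due to Xiong and Pelger (2023), uses the raw outcomes. The second, wi-PCA, first removes two-way fixed effects. In a study with six treated states, moving from one to four factors raises all six PCA estimates of the treatment effect, while the wi-PCA estimates barely move. The theory in DPX takes the number of factors as known and does not address this contrast. Why should removing fixed effects protect an estimator against surplus factors, and how far does the protection extend?

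In this paper, we answer both questions for a fixed number of treated units and $N/T\to c$. The pairwise covariance matrix can have outlying eigenvalues that correspond to nothing in the population. We call their eigenvectors *ghost factors*. With one treated unit that is observed in a fraction $q$ of the periods, a ghost factor exists if and only if

$$
\frac{1-q}{q}\cdot\frac{\text{second moment of the unit's series}}{\text{error variance}}>1+\sqrt c .
$$

Below this threshold, imputation is consistent with any fixed number of surplus factors. Above it, the first surplus factor is the ghost, and imputation is inconsistent. A stronger signal therefore brings the estimator closer to failure. We obtain the corresponding matrix threshold for several treated units and general patterns.

The within transformation helps in two ways. First, it lowers the second moment in the threshold. This protection is partial, and the entrywise imputations of wi-PCA can also be inconsistent. Second, the systematic error caused by a ghost is proportional to the common component of the data passed to PCA. For raw outcomes this component has a nonzero mean, which turns into a spurious treatment effect. After the within transformation it has mean zero, and the error averages out. Under Gaussian errors it does so fast enough to preserve $\sqrt T$-asymptotic normality.

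Our work relates to three strands of literature. The first studies overestimated factor models. Moon and Weidner (2015) show that surplus factors leave the limit distribution in interactive fixed effects regressions unchanged. Fan and Liao (2022) and Choi, Kwon, and Liao (2025) obtain robustness through diversified projections. Barigozzi and Cho (2020) observe that correlated errors can make surplus eigenvectors concentrate on a few units and harm estimation. Closest to our question, Liao, Tong, Wang, and Xiu (2026) prove for complete data that surplus eigenvectors are delocalized and asymptotically harmless. We show that deleting part of one row can destroy this property, and we determine what replaces it.

The second strand concerns PCA with missing observations. Bai and Ng (2021), Xiong and Pelger (2023) and DPX provide inference with the correct number of factors. Zhu, Wang, and Samworth (2022) point out that inverse-probability-weighted PCA is inexact even without noise. Cheng, Li, Yin, and Zhang (2026) describe how random missingness moves the spikes of a spiked covariance model. Our outliers have no population counterpart, and we trace their effect through to imputations and treatment effects.

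The third strand is the theory of outliers in random matrices (Baik, Ben Arous, and Péché, 2005). We borrow the reduction to a small determinant from Benaych-Georges and Nadakuditi (2011), and the use of Gaussian rotation invariance from Paul (2007). Ghost factors resemble the outliers that vertices of high degree create in sparse random graphs (Alt, Ducatez, and Knowles, 2021).

Section 2 sets up the model and Section 3 defines the estimators. Section 4 establishes the phase transition, and Section 5 derives its consequences for treatment effects. Section 6 discusses implications and limitations, and Section 7 concludes. The Appendix contains all proofs.

## 2 Model Setup

### 2.1 Model

The untreated outcomes follow the model of DPX, with two-way fixed effects and $k$ latent factors:

$$
Y_{it}=C_{it}+\epsilon_{it},\qquad C_{it}=\mu+\alpha_i+\xi_t+\Lambda_i^\top F_t,\qquad i\le N,\ t\le T .
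$$

Units $1,\dots,n$ are treated in some periods, where $n$ is fixed. The other $N_c=N-n$ units are controls and are always observed. We write $\epsilon_t=(\epsilon_{1t},\dots,\epsilon_{nt})^\top$ for the errors of the treated units and $\iota_i$ for the $i$-th coordinate vector.

### 2.2 Observation Patterns

Let $W_{it}=1$ if $Y_{it}$ is observed and $W_{it}=0$ otherwise, and let $W_t=\operatorname{diag}(W_{1t},\dots,W_{nt})$. We condition on the pattern and treat it as nonrandom.

**Assumption 1** (Observation Patterns)**.** *For each diagonal 0–1 matrix $w$, the fraction of periods with $W_t=w$ converges to a limit $\pi(w)$. If $W$ is a random matrix with law $\pi$, then $q_i:=\mathbb E[W_{ii}]<1$ and $q_{ij}:=\mathbb E[W_{ii}W_{jj}]>0$ for all $i,j\le n$.*

This covers simultaneous adoption, staggered adoption, switchbacks and random missingness of the treated units. We set $\bar W=\operatorname{diag}(q_1,\dots,q_n)$ and

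$$
K_{ij}=\frac{q_{ij}}{q_iq_j}-1 .
$$

The matrix $K$ is the covariance matrix of the weights $W_{ii}/q_i$, so it is positive semidefinite.

## 3 PCA and wi-PCA with Surplus Factors

### 3.1 Estimators

PCA works with the raw panel, $\dot Y_{it}=Y_{it}$. For wi-PCA we use the weights of Case 3 in DPX. With $\bar Y_t$ denoting the average over the controls, they give

$$
\dot Y_{it}=(Y_{it}-\bar Y_t)-\frac{\sum_sW_{is}(Y_{is}-\bar Y_s)}{\sum_sW_{is}} .
$$

The remaining steps are the same for both estimators. Let $Q_{ij}=\{t:W_{it}=W_{jt}=1\}$ and

$$
\tilde\Sigma_{ij}=\frac1{|Q_{ij}|}\sum_{t\in Q_{ij}}\dot Y_{it}\dot Y_{jt}.
$$

The loadings $\tilde\Lambda$ are $\sqrt N$ times the eigenvectors of the $r$ largest eigenvalues of $\tilde\Sigma$. The factor $\tilde F_t$ is the coefficient in the regression of the observed $\dot Y_{it}$ on $\tilde\Lambda_i$. The imputed value $\tilde C_{it}$ is $\tilde\Lambda_i^\top\tilde F_t$, plus the estimated fixed effects in the case of wi-PCA.

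The correct value of $r$ is $k_0=k$ for wi-PCA. It is $k_0=k+2$ for PCA, which must absorb the fixed effects. We study any fixed $r\ge k_0$.

### 3.2 The Origin of Ghost Factors

For intuition, take one treated unit and a large mean $\mu$. The entry $\tilde\Sigma_{1j}$ contains $\mu$ times the average error of control $j$ over the periods in which unit 1 is observed. The factor structure of the control block accounts for $\mu$ times the average over *all* periods. The discrepancy is of order $T^{-1/2}$ in each entry, but over $N$ controls its norm is of order one.

A symmetric matrix that consists of one such row and column has an eigenvector with half of its mass on the treated unit. If this eigenvector is used as a loading, the treated unit becomes a point of high leverage, and the factor regression extrapolates noise to it.

## 4 Inferential Theory

### 4.1 Assumptions

We use the simplified factor model under which DPX derive their distribution theory.

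**Assumption 2** (Factor Model)**.** *$N/T\to c\in(0,\infty)$. The following families are mutually independent and have finite fourth moments.*

1. *Factors: $F_t$ are i.i.d. with mean zero and covariance $\Sigma_F\succ0$.*
2. *Controls: $\alpha_j$ are i.i.d. with mean zero and positive variance, and $\Lambda_j$ are i.i.d. with mean zero and positive definite covariance.*
3. *Errors: $\epsilon_{it}$ are i.i.d. with mean zero and variance $\sigma^2>0$.*
4. *Time effects, for PCA only: $\xi_t$ are i.i.d. with mean zero and positive variance.*

*The $\alpha_i$ and $\Lambda_i$ of the treated units are arbitrary constants. For wi-PCA, the $\xi_t$ are arbitrary.*

Treatment can thus be selected on the fixed effects and loadings of the treated units. For PCA we impose stationarity, so that its failure cannot be attributed to a trend.

Let $C^\circ_t\in\mathbb R^n$ be the part of the treated units' common component that the principal components have to fit. Its entries are $C_{it}$ for PCA and $\Lambda_i^\top F_t$ for wi-PCA. Define

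$$
\Omega=\mathbb E[C^\circ_tC_t^{\circ\top}]+\sigma^2I,\qquad \sigma^{-2}K\circ\Omega=\sum_{l=1}^n\rho_l\,e_le_l^\top .
$$

Here $\circ$ is the entrywise product, $\rho_1\ge\dots\ge\rho_n>0$, and the $e_l$ are orthonormal. Let

$$
m_*=\#\{l:\rho_l>1+\sqrt c\},\qquad m=\min(r-k_0,\,m_*).
$$

These will be the numbers of existing and of fitted ghost factors.

**Assumption 3** (No Tie at the Cutoff)**.** *If $0<m<m_*$, then $\rho_m>\rho_{m+1}$.*

This holds automatically if $n=1$ or $r\ge k_0+n$. For $l\le m_*$ we define

$$
h_l=\frac{c+\sqrt{c^2+4c\rho_l}}{2\rho_l}\in(0,\sqrt c),\qquad a_l=\frac{c-h_l^2}{c(2+h_l)}\in(0,\tfrac12),
$$

and we set

$$
A=\sum_{l\le m}a_le_le_l^\top,\qquad B=\sum_{l\le m}a_lh_le_le_l^\top,\qquad V=\sum_{l\le m}a_l(1-a_l)(1+h_l)^2e_le_l^\top .
$$

### 4.2 Phase Transition

**Theorem 1** (Ghost Factors)**.** *Suppose Assumptions 1–3 hold and $r\ge k_0$ is fixed. For both PCA and wi-PCA, the following limits hold in probability.*

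1. *The $k_0$ largest eigenvalues of $\tilde\Sigma$ diverge. For fixed $l\ge1$,*

$$
\lambda_{k_0+l}(\tilde\Sigma)\to
\begin{cases}
\sigma^2(1+h_l)(1+c/h_l)>\sigma^2(1+\sqrt c)^2,& l\le m_*,\\
\sigma^2(1+\sqrt c)^2,& l>m_* .
\end{cases}
$$

2. *The leverage matrix of the treated units, $\hat A=(\tilde\Lambda_i^\top\tilde\Lambda_j/N)_{i,j\le n}$, converges to $A$.*

The $l$-th ghost factor places mass $a_l$ on the treated units, although they are a vanishing fraction of the panel.

The within transformation lowers $\Omega$ in the positive semidefinite order. By the Schur product theorem it weakly lowers every $\rho_l$, so wi-PCA never has more ghost factors than PCA. It is not immune, however, because $\rho_1\ge\max_i(1-q_i)/q_i$. Any unit that is observed in less than a fraction $1/(2+\sqrt c)$ of the periods implies a ghost factor for both estimators.

### 4.3 Consistency Results

Define

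$$
\Psi(W)=\big(I-A(I-W)\big)^{-1},\qquad g_t=\bar W^{-1}W_t(C_t^\circ+\epsilon_t)-C_t^\circ .
$$

**Theorem 2** (Imputation Error)**.** *Under the conditions of Theorem 1, both estimators satisfy*

$$
(\tilde C_{it}-C_{it})_{i\le n}=\Psi(W_t)\big(Bg_t+AW_t\epsilon_t+\eta_t\big)+\delta_t,\qquad \frac1T\sum_t\|\delta_t\|^2\xrightarrow{p}0 . \tag{1}
$$

*The term $\eta_t$ satisfies $\max_t\|\mathbb E[\eta_t\eta_t^\top]-\sigma^2V\|\to0$. Moreover, $T^{-1}\sum_t\eta_tx_t\xrightarrow{p}0$ whenever the scalars $x_t$ are functions of $(C^\circ_s,\epsilon_s)_{s\le T}$ with $T^{-1}\sum_tx_t^2=O_p(1)$.*

*For each treated unit $i$,*

$$
\frac1T\sum_{t:W_{it}=0}(\tilde C_{it}-C_{it})^2\xrightarrow{p}0\quad\text{if and only if}\quad A_{ii}=0 .
$$

*In particular, all treated units are imputed consistently in this sense if and only if $r=k_0$ or $\rho_1\le1+\sqrt c$.*

With one treated unit and a fitted ghost, (1) takes a simple form. In treated periods the estimator replaces $C_t^\circ$ by $(1-\kappa)C^\circ_t$ plus noise of mean square $\nu\sigma^2$, where

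$$
\kappa=\frac{a_1h_1}{1-a_1}\in(0,1),\qquad \nu=\frac{a_1(1+h_1)^2}{1-a_1}\in(0,1+\sqrt c). \tag{2}
$$

As $\rho_1\to\infty$, $\nu\to1$. One surplus factor then makes the imputed value as noisy as a raw observation.

## 5 Application to Causal Inference

### 5.1 Estimation of Treatment Effects

Let $\tau_i$ be the average effect on unit $i$ over its treated periods (ATT). Let $\hat\tau_i$ be the average difference between its treated outcomes and $\tilde C_{it}$. Whatever the treatment effects are,

$$
\hat\tau_i-\tau_i=\frac{\sum_t(1-W_{it})(Y_{it}-\tilde C_{it})}{\sum_t(1-W_{it})}.
$$

Define

$$
b_i(W)=\frac{1-W_{ii}}{1-q_i}\,\Psi(W)^\top\iota_i,\qquad \theta=(\mu+\alpha_1,\dots,\mu+\alpha_n)^\top .
$$

**Theorem 3** (Spurious Treatment Effects)**.** *Under the conditions of Theorem 1, wi-PCA satisfies $\hat\tau_i-\tau_i\xrightarrow{p}0$. For PCA,*

$$
\hat\tau_i-\tau_i\xrightarrow{p}\beta_i:=\mathbb E\big[b_i(W)^\top B\,(I-\bar W^{-1}W)\big]\theta .
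$$

1. *Under simultaneous adoption, $\beta=\sum_{l\le m}\frac{a_lh_l}{1-a_l}e_le_l^\top\theta$. Hence $\theta^\top\beta\ge0$.*
2. *Suppose that $K$ is nonsingular, as it is under staggered adoption with distinct $q_i$, and that $r\ge k_0+n$. Then for every treated unit*

$$
\lim_{\mu\to\infty}\beta_i=\sigma\sqrt c\,\frac{q_i}{1-q_i}\,(K^{1/2})_{ii}>0 .
$$

In the setting of part 2, PCA overstates the effect on every treated unit when the outcome has a large positive level. The bias is of the order of the error standard deviation and does not shrink with the sample size.

For example, let $n=1$, $c=1$, $q_1=1/2$, $\sigma=1$, $\mu+\alpha_1=2$ and $\operatorname{Var}(\xi_t)=\Lambda_1^\top\Sigma_F\Lambda_1=1/2$. For PCA we have $\rho_1=6$, $h_1=1/2$ and $a_1=3/10$. It is consistent with the correct number of factors, and has bias $3/7$ with any larger number. For wi-PCA we have $\rho_1=3/2$, which is below the threshold of 2.

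### 5.2 Asymptotic Normality

The next result shows that wi-PCA keeps its $\sqrt T$ rate and has no asymptotic bias, even when the imputations being averaged are inconsistent. Define

$$
p_i(W)=\frac{1-W_{ii}}{1-q_i}\,\iota_i-W(\bar W^{-1}B+A)\,b_i(W),
$$

$$
p_i^\circ=p_i(W)-\bar W^{-1}W\,\mathbb E[p_i(W)],\qquad b_i^\circ=b_i(W)-\mathbb E[b_i(W)],\qquad d_i=p_i^\circ-(I-A-B)b_i^\circ .
$$

**Theorem 4** (Asymptotic Normality)**.** *Suppose the conditions of Theorem 1 hold and the errors are Gaussian. Then wi-PCA satisfies $\sqrt T(\hat\tau_i-\tau_i)\xrightarrow{d}\mathcal N(0,v_i)$, where*

$$
v_i=\mathbb E\Big[d_i^\top(\Omega-\sigma^2I)d_i+\sigma^2\|p_i^\circ\|^2+\sigma^2b_i^{\circ\top}Vb_i^\circ\Big]>0 .
$$

For one treated unit with $q=q_1$, this reduces to

$$
v_1=\frac{(1+\nu q^2)\,\sigma^2+(1-q+\kappa q)^2\,\Lambda_1^\top\Sigma_F\Lambda_1}{q(1-q)},
$$

with $\kappa$ and $\nu$ as in (2) if a ghost is fitted, and $\kappa=\nu=0$ otherwise. Below the threshold, surplus factors have no first-order cost. Above it, the variance rises once, at $r=k+1$, and stays constant for larger $r$.

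### 5.3 Feasible Variance Estimator for ATT

The variance can be estimated without deciding which eigenvectors are factors, ghosts or noise. Solving the definition of $a_l$ for $h_l$ gives $h_l=\psi(a_l)$, where

$$
\psi(a)=\tfrac12\Big(\sqrt{a^2c^2+4c(1-2a)}-ac\Big)\ \text{ for } 0\le a\le\tfrac12,\qquad \psi(a)=0\ \text{ for }a>\tfrac12 .
$$

Hence $B=A\psi(A)$ and $V=A(I-A)(I+\psi(A))^2$ are continuous functions of the leverage matrix alone.

Let $\hat v_i$ be the formula for $v_i$ with the following replacements:

- $A$ by $\hat A$, and $c$ by $N/T$;
- $\pi$ by the empirical frequencies of $W_t$;
- $\Omega$ by the treated block of $\tilde\Sigma$;
- $\sigma^2$ by $N_c^{-1}$ times the sum of all but the $r$ largest eigenvalues of the control block of $\tilde\Sigma$.

**Proposition 1.** *Under the conditions of Theorem 4, $\sqrt{T/\hat v_i}\,(\hat\tau_i-\tau_i)\xrightarrow{d}\mathcal N(0,1)$.*

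## 6 Discussions

### 6.1 Number of Factors

Selecting $r$ from the data need not avoid the problem. One common principle, which underlies Onatski (2010), is to count the eigenvalues that separate from the noise spectrum. By Theorem 1, counting those that exceed the noise edge by a small fixed margin returns $k_0+m_*$, and so includes every ghost factor. The leverage $\hat A_{ii}$ is a direct diagnostic: unit $i$ is imputed consistently exactly when it vanishes in the limit.

### 6.2 The Marijuana Study

In Table 4 of DPX, moving from one to four factors raises the six PCA estimates by between 1.64 and 5.57. The wi-PCA estimates change by between $-0.38$ and $0.99$. The outcome, beer sales per store, has a positive level, so this is the pattern of signs that Theorem 3 describes. The data are seasonal and the true number of factors is unknown, so the comparison is qualitative only.

### 6.3 Limitations

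We keep the number of treated units fixed, and the explicit threshold relies on i.i.d. errors. Theorems 1–3 need only four moments, while Theorem 4 and Proposition 1 are proved for Gaussian errors. Below the threshold we prove consistency of the imputed values but do not derive their entrywise distribution.

## 7 Conclusion

Pairwise covariance matrices can create their own factors, and a single treated unit is enough for this to happen. We locate the threshold exactly and compute the resulting imputation error. Above the threshold, surplus factors can produce a spurious treatment effect under PCA. The within transformation does not rescue the individual imputations, but it keeps the average treatment effect consistent. Under Gaussian errors it permits standard inference with only an upper bound on the number of factors.

## Appendix A: Proofs

We rescale so that $\sigma=1$. Limits of random quantities are in probability, matrix orders refer to the operator norm, and "w.h.p." means with probability tending to one. We write $\mathbf 1$ for a vector of ones and $J$ for the centering matrix of either dimension.

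### A.1 Preliminaries

Let $Z$ and $E$ be the $N_c\times T$ control blocks of $\dot Y$ and of the errors. Let $y_t=(\dot Y_{it})_{i\le n}$, computed from the untreated outcomes whether or not they are observed.

- For PCA, $Z=L_2\Phi^\top+E$ and $y_t=L_1\Phi_t+\epsilon_t$. The rows of $\Phi$ are $\Phi_t^\top=(1,\xi_t,F_t^\top)$. The rows of $L_1$ and $L_2$ are $(\mu+\alpha_i,1,\Lambda_i^\top)$ for the treated and control units.
- For wi-PCA the fixed effects cancel, and $Z=L_2\Phi^\top+JEJ$. Here $\Phi=JF$, $L_2$ contains the centered control loadings, and $L_1$ contains the treated loadings. The series $y_{it}$ is $\Lambda_i^\top F_t+\epsilon_{it}-s_t$ minus its average over $Q_{ii}$. The term $s_t$ is the control average of $\Lambda_j^\top F_t+\epsilon_{jt}$, and $\sum_ts_t^2=O_p(1)$.

In both cases $L_2^\top L_2/N$ and $\Phi^\top\Phi/T$ have positive definite limits, $L_1\Phi^\top\Phi L_1^\top/T\to\Omega-I$, and

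$$
\sum_t\|y_t-C_t^\circ-\epsilon_t\|^2+\sum_t\|L_1\Phi_t-C_t^\circ\|^2=O_p(1). \tag{A.1}
$$

We call a quantity *exogenous* if it is a function of $L_2$, $F$, $\Phi$ and $(\epsilon_t)_{t\le T}$. Exogenous quantities are jointly independent of $E$.

Let $X$ be the $n\times T$ matrix with entries $W_{it}y_{it}T/|Q_{ii}|$, and let $D$ be the treated block of $\tilde\Sigma$. Then

$$
\tilde\Sigma=\begin{pmatrix}D&XZ^\top/T\\ ZX^\top/T&ZZ^\top/T\end{pmatrix}
=\frac1T\begin{pmatrix}X\\Z\end{pmatrix}\begin{pmatrix}X\\Z\end{pmatrix}^{\!\top}-\begin{pmatrix}XX^\top/T-D&0\\0&0\end{pmatrix}. \tag{A.2}
$$

The matrix $G=(g_1,\dots,g_T)$ is exogenous. Applying (A.1) and the law of large numbers on each set $\{t:W_t=w\}$ gives

$$
X=L_1\Phi^\top+G+o_p(\sqrt T),\quad D\to\Omega,\quad \frac{G\Phi}T\to0,\quad\frac{G\mathbf 1}T\to0,\quad \frac{GG^\top}T\to I+K\circ\Omega . \tag{A.3}
$$

For the last limit, note that $g_{it}=(W_{it}/q_i-1)C^\circ_{it}+W_{it}\epsilon_{it}/q_i$. The $(i,j)$ entry therefore tends to $K_{ij}(\Omega-I)_{ij}+1\{i=j\}/q_i$, and $1/q_i=1+K_{ii}$.

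Put $M_0=E^\top E/T$ and $\lambda_+=(1+\sqrt c)^2$. We use two published results, which hold for i.i.d. standardized entries with finite fourth moment.

**(F1)** (Marchenko and Pastur, 1967; Yin, Bai, and Krishnaiah, 1988.) The spectral distribution of $M_0$ converges to a law $\mu_c$ whose support has right endpoint $\lambda_+$, and $\|M_0\|\to\lambda_+$. On $\mathbb C\setminus[0,\lambda_+]$, the function $h(z)=\int\frac{x}{z-x}\,d\mu_c(x)$ is the unique solution of

$$
z=(1+h)(1+c/h),\qquad |h|<\sqrt c .
$$

It follows that $h'=-h^2/(c-h^2)$ and $z-\lambda_+=(\sqrt c-h)^2/h$. It also follows that $\lambda_j(M_0)\to\lambda_+$ for each fixed $j$.

**(F2)** (Bai, Miao, and Pan, 2007, Theorem 1.) For any deterministic unit vectors $x\in\mathbb R^T$ and bounded continuous $f$, $x^\top f(M_0)x\to\int f\,d\mu_c$.

By polarization and conditioning, (F2) gives $x^\top f(M_0)\tilde x-x^\top\tilde x\int f\,d\mu_c\to0$ for exogenous $x,\tilde x$ of norm $O_p(1)$.

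Let $M=Z^\top Z/T$, $R(z)=(z-M)^{-1}$ and $H(z)=MR(z)=zR(z)-I$. Define $R_0$ and $H_0$ from $M_0$ in the same way.

**Lemma 1.** *For nonreal $z$ and exogenous $x\in\mathbb R^T$, $v\in\mathbb R^{N_c}$ of norm $O_p(1)$, $v^\top ER_0(z)x=o_p(\sqrt T)$.*

*Proof.* By conditioning, take deterministic unit vectors; the bounds below are uniform in them. Put $u=ER_0x$. Its entries are exchangeable, so

$$
\mathbb E|v^\top u|^2\le\mathbb E|u_1|^2+N\,|\mathbb E[u_1\bar u_2]| .
$$

Let $E_j^\top$ be the rows of $E$. Let $R_{(1)}$ and $R_{(12)}$ be the resolvents with row 1, and with rows 1 and 2, removed. The Sherman–Morrison formula gives

$$
u_1=\gamma_1E_1^\top R_{(1)}x,\qquad \gamma_1=\big(1-E_1^\top R_{(1)}E_1/T\big)^{-1}.
$$

We have $|\gamma_1|\le|z|/|\operatorname{Im}z|$, because $|\operatorname{Im}(z/\gamma_1)|\ge|\operatorname{Im}z|$. The quadratic form differs from $\operatorname{tr}R_{(1)}/T$ by $O(T^{-1/2})$ in $L^2$. By (F1), $\gamma_1$ therefore converges to a constant $\gamma$.

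The variables $u_j^\circ=E_j^\top R_{(12)}x$, $j=1,2$, have bounded fourth moments. A second use of Sherman–Morrison gives

$$
\mathbb E|E_1^\top(R_{(1)}-R_{(12)})x|^2=\mathbb E\|(R_{(1)}-R_{(12)})x\|^2=O(T^{-2})\,\mathbb E\big[\|E_2\|^2|u_2^\circ|^2\big]=O(T^{-1}).
$$

Hence $u_j=\gamma u_j^\circ+o(1)$ in $L^2$ for $j=1,2$. Given the other rows, $u_1^\circ$ and $u_2^\circ$ are independent and centered. Thus $\mathbb E[u_1\bar u_2]\to0$ and $\mathbb E|v^\top u|^2=o(T)$. ∎

**Lemma 2.** *We have $\lambda_{k_0}(M)\to\infty$, and $\lambda_{k_0+j}(M)\to\lambda_+$ for fixed $j\ge1$. Uniformly on compact subsets of $\mathbb C\setminus[0,\lambda_+]$,*

$$
XH(z)=-L_1\Phi^\top+GH_0(z)+o_p(\sqrt T), \tag{A.4}
$$

$$
z-D-\frac{XH(z)X^\top}{T}\to\sum_{l=1}^n\varphi_l(z)e_le_l^\top,\qquad \varphi_l=\frac{c+ch-\rho_lh^2}{h}. \tag{A.5}
$$

*Proof.* We have $\|Z-L_2\Phi^\top\|\le\|E\|$ and $\operatorname{rank}(Z-E)\le k_0+2$. Weyl's inequalities give $\lambda_{k_0}(M)\to\infty$ and

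$$
\lambda_{2k_0+2+j}(M_0)\le\lambda_{k_0+j}(M)\le\|M_0\| .
$$

This proves the first claim.

Fix a compact set. W.h.p. it is at a fixed positive distance from the spectra of $M$ and $M_0$. On it, $H$ and $H_0$ are then uniformly bounded and Lipschitz, $R=O(1)$, and $ZR=O(\sqrt T)$. Using a finite net, it suffices to prove (A.4) and (A.5) at each nonreal $z$.

First, $L_2\Phi^\top R=ZR-(Z-L_2\Phi^\top)R=O_p(\sqrt T)$. Hence $\Phi^\top R=O_p(1)$ and $\Phi^\top H=-\Phi^\top+O_p(1)$.

Next, let $x^\top$ be a row of $G/\sqrt T$. Put $p=R_0x$ and $u=Ep$, so that $E^\top u=T(zp-x)$. By (A.3) and (F2), the projections of $x$ and $p$ on $\operatorname{span}(\Phi,\mathbf 1)$ are $o_p(1)$. By Lemma 1, the projection of $u$ on $\operatorname{span}(L_2,\mathbf 1)$ is $o_p(\sqrt T)$.

Let $p_\perp$ and $u_\perp$ be the components orthogonal to these spans. For either form of $Z$,

$$
Zp_\perp-u_\perp=o_p(\sqrt T),\qquad Z^\top u_\perp=T(zp-x)+o_p(T).
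$$

Therefore

$$
(z-M)p_\perp=x+o_p(1)-Z^\top(Zp_\perp-u_\perp)/T .
$$

Multiplying by $R$ and using $RZ^\top=O_p(\sqrt T)$ gives $Rx=R_0x+o_p(1)$. So $GH=GH_0+o_p(\sqrt T)$, and (A.4) follows from (A.3).

Finally, (A.3), (A.4) and (F2) give $XHX^\top/T\to-(\Omega-I)+h\,(I+K\circ\Omega)$. The limit in (A.5) thus has eigenvectors $e_l$ and eigenvalues $z-1-(1+\rho_l)h$. These equal $\varphi_l$ by (F1). ∎

### A.2 Proof of Theorem 1

Let $P$ be the projection on the top $r$ eigenvectors of $\tilde\Sigma$, with blocks as in (A.2), so that $P_{11}=\hat A$. Put $z_l=(1+h_l)(1+c/h_l)$. Along with the theorem we prove

$$
P_{12}Z=(I-A)L_1\Phi^\top+\sum_{l\le m}a_le_le_l^\top GH_0(z_l)+o_p(\sqrt T). \tag{A.6}
$$

Let $\hat{\mathcal G}(z)$ be the inverse of the left side of (A.5), and let $\mathcal G=\sum_l\varphi_l^{-1}e_le_l^\top$. Block inversion gives

$$
[(z-\tilde\Sigma)^{-1}]_{11}=\hat{\mathcal G}(z),\qquad [(z-\tilde\Sigma)^{-1}]_{12}Z=\hat{\mathcal G}(z)XH(z), \tag{A.7}
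$$

as well as $\det(z-\tilde\Sigma)=\det(z-ZZ^\top/T)\det(z-D-XHX^\top/T)$.

**Step 1 – Eigenvalues.** Interlacing gives $\lambda_j(\tilde\Sigma)\ge\lambda_j(M)$ for fixed $j$. By Lemma 2, the top $k_0$ eigenvalues diverge and $\lambda_{k_0+j}(\tilde\Sigma)\ge\lambda_+-o_p(1)$.

In (A.2), the stacked matrix is within $O(\sqrt T)$ of a matrix of rank $k_0$, and the last term is bounded, w.h.p. Hence all other eigenvalues lie in a fixed interval $[-b_0,b_0]$ w.h.p.

The polynomial $c+ch-\rho_lh^2$ has one negative and one positive root. The positive root is below $\sqrt c$ exactly when $\rho_l>1+\sqrt c$, and it then equals $h_l$. The function $h(z)$ decreases from $\sqrt c$ to 0 on $(\lambda_+,\infty)$. So $\varphi_l$ has a zero there exactly when $l\le m_*$, namely $z_l$, and $z_l$ is strictly increasing in $\rho_l$. This zero is simple, with

$$
\varphi_l'(z_l)=\frac{c+\rho_lh_l^2}{c-h_l^2}=\frac{c(2+h_l)}{c-h_l^2}=\frac1{a_l}.
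$$

By (A.5), the determinant identity and Rouché's theorem, for every small $\varepsilon>0$ there are w.h.p. exactly $m_*$ eigenvalues in $[\lambda_++\varepsilon,b_0]$. They converge to $z_1,\dots,z_{m_*}$. This proves part 1.

We now split $P=P^{s}+P^{g}+P^{e}$ into the projections on the first $k_0$, the next $m$, and the remaining $r-k_0-m$ eigenvectors.

**Step 2 – Strong factors.** Take a fixed circle around the origin that encloses $[-b_0,b_0]$, $[0,\lambda_+]$ and all zeros of the $\varphi_l$. W.h.p.

$$
I-P^s=\frac1{2\pi\mathrm i}\oint(z-\tilde\Sigma)^{-1}dz .
$$

On and outside the circle, $\mathcal G$ and $H_0$ are analytic w.h.p., with $\mathcal G=z^{-1}I+O(z^{-2})$ and $H_0=O(z^{-1})$. So $(2\pi\mathrm i)^{-1}\oint\mathcal G\,dz=I$ and $\oint\mathcal GGH_0\,dz=0$. Equations (A.4), (A.5) and (A.7) give

$$
P^s_{11}\to0,\qquad P^s_{12}Z=L_1\Phi^\top+o_p(\sqrt T).
$$

**Step 3 – Ghost factors.** By Assumption 3, small circles around the distinct values among $z_1,\dots,z_m$ enclose exactly the eigenvalues belonging to $P^g$ w.h.p. The residue of $1/\varphi_l$ at $z_l$ is $a_l$. Integrating (A.7) gives

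$$
P^g_{11}\to A,\qquad P^g_{12}Z=\sum_{l\le m}a_le_le_l^\top\big(-L_1\Phi^\top+GH_0(z_l)\big)+o_p(\sqrt T).
$$

**Step 4 – Remaining eigenvectors.** Let $(u_1,u_2)$ be the treated and control parts of a unit eigenvector belonging to $P^e$. Its eigenvalue $\lambda$ tends to $\lambda_+$. For fixed $s>0$, the spectral theorem gives

$$
\frac{s\|u_1\|^2}{(\lambda-\lambda_+)^2+s^2}\le-\operatorname{Im}\operatorname{tr}\hat{\mathcal G}(\lambda_++\mathrm is).
$$

Put $h=h(\lambda_++\mathrm is)$, so that $s=|\sqrt c-h|^2/|h|$. Then

$$
\|u_1\|^2\le\sum_l\frac{|\sqrt c-h|^2}{|c+ch-\rho_lh^2|}+o_p(1).
$$

As $s\to0$ we have $h\to\sqrt c$, which is at most a simple root of each denominator. The sum therefore tends to zero, also in the critical case $\rho_l=1+\sqrt c$. Hence $u_1\to0$.

By (A.2),

$$
\|X^\top u_1+Z^\top u_2\|^2/T=\lambda+u_1^\top(XX^\top/T-D)u_1=O_p(1),
$$

so $Z^\top u_2=O_p(\sqrt T)$. Thus $P^e_{11}\to0$ and $P^e_{12}Z=o_p(\sqrt T)$. Adding Steps 2–4 proves part 2 and (A.6). ∎

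### A.3 Proof of Theorem 2

**Step 1 – The noise term.** Let $f_l$ be a bounded continuous function that equals $x/(z_l-x)-h_l$ on a neighborhood of $[0,\lambda_+]$. Define

$$
\eta=(\eta_1,\dots,\eta_T)=\sum_{l\le m}a_le_le_l^\top Gf_l(M_0).
$$

Then (A.6) reads

$$
P_{12}Z=(I-A)L_1\Phi^\top+BG+\eta+o_p(\sqrt T). \tag{A.8}
$$

Since $\int f_l\,d\mu_c=0$, (F2) gives

$$
\eta x=o_p(T)\quad\text{for exogenous }x\text{ of norm }O_p(\sqrt T). \tag{A.9}
$$

Direct calculation from (F1) gives

$$
\int f_l^2\,d\mu_c=-z_lh'(z_l)-h_l-h_l^2=\frac{h_l^2(1+h_l)^2}{c-h_l^2},\qquad \frac{a_l(1+\rho_l)h_l^2}{c-h_l^2}=1-a_l .
$$

Also $e_l^\top GG^\top e_{l'}/T\to(1+\rho_l)1\{l=l'\}$. By (F2), $\eta\eta^\top/T\to V$. The variable $\|\eta\|^2/T$ is at most a constant times $T^{-1}\sum_t(\|C_t^\circ\|^2+\|\epsilon_t\|^2)$, so it is uniformly integrable. Hence $T^{-1}\sum_t\mathbb E[\eta_t\eta_t^\top]\to V$.

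To pass to individual periods, swap columns $s$ and $t$ of $E$. This preserves the joint law of $(G,E)$ and turns $\eta_t$ into

$$
\eta_s+\sum_{l\le m}a_le_le_l^\top(g_t-g_s)\big(f_l(M_0)_{ss}-f_l(M_0)_{ts}\big).
$$

The last factor is bounded, is independent of $G$, and tends to zero by (F2). Its law is the same for all $s\ne t$. So for each $x\in\mathbb R^n$, the $L^2$ norms of $x^\top\eta_s$ and $x^\top\eta_t$ differ by $o(1)$ uniformly in $s,t$. Therefore $\max_t\|\mathbb E[\eta_t\eta_t^\top]-V\|\to0$.

**Step 2 – The regression.** The matrix $N^{-1}\sum_iW_{it}\tilde\Lambda_i\tilde\Lambda_i^\top$ is at least $(1-\|P_{11}\|)I$. Since $\|A\|<1/2$, all factor regressions are well defined w.h.p.

Let $\hat y_t=(\tilde\Lambda_i^\top\tilde F_t)_{i\le n}$. By the normal equations, the fitted vector equals $P$ applied to the data with the missing entries replaced by their fitted values. The treated block of this identity is

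$$
\hat y_t=\big(I-P_{11}(I-W_t)\big)^{-1}\big[(P_{12}Z)_t+P_{11}W_ty_t\big]. \tag{A.10}
$$

For both estimators, the vector of imputation errors is $\hat y_t-y_t+\epsilon_t$. Substitute (A.1), (A.8) and $P_{11}\to A$, noting that $W_t$ takes finitely many values. Up to a remainder that vanishes in mean square over $t$, the error is

$$
\Psi(W_t)\big[(I-A)C^\circ_t+Bg_t+\eta_t+AW_t(C_t^\circ+\epsilon_t)\big]-C_t^\circ .
$$

Since $\Psi(W_t)^{-1}=I-A+AW_t$, this is (1).

**Step 3 – The equivalence.** The matrices $A$, $B$ and $V$ have the same null space, and $A\Psi(W)^\top=\Psi(W)A$. If $A_{ii}=0$, then $A\iota_i=0$, so $\Psi(W)^\top\iota_i$ is orthogonal to $e_1,\dots,e_m$. The $i$-th entry of the main term in (1) is then zero.

If $A_{ii}>0$, the same identity shows that $\iota_i^\top\Psi(w)V\Psi(w)^\top\iota_i>0$ for every $w$. By (A.9), the cross term between $\eta_t$ and the other terms of (1) vanishes on average. The mean squared error is therefore at least

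$$
\frac1T\sum_{t:W_{it}=0}\big(\iota_i^\top\Psi(W_t)\eta_t\big)^2+o_p(1).
$$

By Step 1, this sum is uniformly integrable and its expectation has a positive limit. It cannot tend to zero in probability. Finally, $A=0$ exactly when $m=0$. ∎

### A.4 Proof of Theorem 3

Average (1) over the treated periods of unit $i$. The terms in $\epsilon_t$ vanish by the law of large numbers, and the term in $\eta_t$ vanishes by (A.9). Hence

$$
\hat\tau_i-\tau_i\to\mathbb E\big[b_i(W)^\top B(I-\bar W^{-1}W)\big]\,\mathbb E[C_t^\circ].
$$

We have $\mathbb E[C_t^\circ]=0$ for wi-PCA and $\mathbb E[C_t^\circ]=\theta$ for PCA. Under simultaneous adoption $W\in\{0,I\}$, so $\beta=(I-A)^{-1}B\theta$. This is part 1.

For part 2, let $\mu\to\infty$. Then $\mu^{-2}K\circ\Omega\to K\succ0$, so all $\rho_l$ diverge and eventually $m=n$. Since $h_l\sqrt{\rho_l}\to\sqrt c$ and $a_l\to1/2$,

$$
A\to\tfrac12I,\qquad \mu B\to\tfrac{\sqrt c}2K^{-1/2},\qquad b_i(W)\to\frac{2(1-W_{ii})}{1-q_i}\iota_i,\qquad \theta/\mu\to\mathbf 1 .
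$$

Moreover, $\mathbb E[(1-W_{ii})(1-W_{jj}/q_j)]=q_iK_{ji}$. Therefore

$$
\beta_i\to\sqrt c\,\frac{q_i}{1-q_i}\sum_j(K^{-1/2})_{ij}K_{ji}=\sqrt c\,\frac{q_i}{1-q_i}(K^{1/2})_{ii}.\qquad∎
$$

### A.5 Proof of Theorem 4

The remainder in (A.8) is too large to be ignored at the scale $\sqrt T$. We replace (A.8) by an exact decomposition.

**Step 1 – Decomposition.** For wi-PCA, $Z\mathbf 1=0$, $X\mathbf 1=0$ and $\Phi^\top\mathbf 1=0$. Let $\mathcal V=\operatorname{span}(\mathbf 1,\Phi,X^\top)$, and let $\Pi$ be the projection on $\mathcal V^\perp$. Then

$$
P_{12}Z=\Theta_1\Phi^\top+\Theta_2X+\Xi,\qquad \Xi=P_{12}Z\Pi, \tag{A.11}
$$

for some coefficient matrices $\Theta_1,\Theta_2$.

By (A.3), the Gram matrix of $(\Phi,X^\top)/\sqrt T$ has a positive definite limit. By (A.3) and (A.9), $\eta(I-\Pi)=o_p(\sqrt T)$. Comparing (A.11) with (A.8) gives

$$
\Theta_1\to(I-A-B)L_1,\qquad\Theta_2\to B,\qquad \Xi\Xi^\top/T\to V .
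$$

**Step 2 – Rotation.** Let $\mathcal F$ be generated by the loadings, the factors, the treated errors and $E^\top\mathbf 1$. The objects $y_t$, $X$, $D$ and $\mathcal V$ are $\mathcal F$-measurable. By Gaussianity, $JE$ is independent of $\mathcal F$ and its law is invariant under right multiplication by orthogonal matrices.

Let $O$ be an orthogonal matrix that fixes $\mathcal V$ pointwise. Then $ZO=L_2\Phi^\top+JEOJ$ has the same conditional law as $Z$. Replacing $Z$ by $ZO$ leaves $ZZ^\top$ and $ZX^\top$ unchanged. It therefore leaves $\tilde\Sigma$, $P$, $\Theta_1$ and $\Theta_2$ unchanged, and it maps $\Xi$ to $\Xi O$.

Taking $O$ Haar distributed on $\mathcal V^\perp$, we may assume without changing the joint law that

$$
\Xi=(\Xi\Xi^\top)^{1/2}(\zeta\Pi\zeta^\top)^{-1/2}\zeta\Pi .
$$

Here $\zeta=(\zeta_1,\dots,\zeta_T)$ is an $n\times T$ standard Gaussian matrix, independent of $\mathcal F$, $P$, $\Theta_1$, $\Theta_2$ and $\Xi\Xi^\top$.

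**Step 3 – Sums over patterns.** Fix $w$ and let $\chi_t=1\{W_t=w\}$. The description of $\Phi$ and $y_t$ in Section A.1 gives

$$
\frac1{\sqrt T}\sum_t\chi_t\Phi_t=\frac1{\sqrt T}\sum_t(\chi_t-\pi(w))F_t+o_p(1),
$$

$$
\frac1{\sqrt T}\sum_t\chi_ty_t=\frac1{\sqrt T}\sum_t\big(\chi_tI-\pi(w)\bar W^{-1}W_t\big)(L_1F_t+\epsilon_t)+o_p(1).
$$

In particular, $\Phi^\top\chi$ and $X\chi$ are $O_p(\sqrt T)$, so $\Pi\chi=\chi-\pi(w)\mathbf 1+o_p(\sqrt T)$. The remainder is independent of $\zeta$, and $\zeta\Pi\zeta^\top/T\to I$. Hence

$$
\frac1{\sqrt T}\sum_t\chi_t\Xi_t=\frac1{\sqrt T}\sum_t(\chi_t-\pi(w))V^{1/2}\zeta_t+o_p(1).
$$

**Step 4 – Central limit theorem.** The error $\hat\tau_i-\tau_i$ is the average of $y_{it}-\hat y_{it}$ over the treated periods. By (A.10) and (A.11), $\sqrt T(\hat\tau_i-\tau_i)$ is exactly a linear combination of the finitely many sums in Step 3. These sums are $O_p(1)$, and their coefficients converge in probability.

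For pattern $w$, the limiting coefficients on the sums of $y_t$, $\Phi_t$ and $\Xi_t$ are, respectively,

$$
p_i(w)^\top,\qquad -b_i(w)^\top(I-A-B)L_1,\qquad -b_i(w)^\top .
$$

Summing over $w$ gives

$$
\sqrt T(\hat\tau_i-\tau_i)=\frac1{\sqrt T}\sum_t\Big[d_i(W_t)^\top L_1F_t+p_i^\circ(W_t)^\top\epsilon_t-b_i^\circ(W_t)^\top V^{1/2}\zeta_t\Big]+o_p(1).
$$

The summands are independent, centered, and identically distributed within each pattern. Since $L_1\Sigma_FL_1^\top=\Omega-I$, the central limit theorem gives the limit $\mathcal N(0,v_i)$.

It remains to check that $v_i>0$. If $A_{ii}=0$, then

$$
p_i^\circ=\Big(\frac{1-W_{ii}}{1-q_i}-\frac{W_{ii}}{q_i}\Big)\iota_i\neq0 .
$$

If $A_{ii}>0$, then by Step 3 of Section A.3, $V^{1/2}b_i(W)$ vanishes exactly when $W_{ii}=1$. It is therefore not constant, and $\mathbb E[b_i^{\circ\top}Vb_i^\circ]>0$. ∎

### A.6 Proof of Proposition 1

Theorem 1 and (A.3) give $\hat A\to A$ and $D\to\Omega$. The estimator of $\sigma^2$ is $N_c^{-1}\sum_{j>r}\lambda_j(M)$. Since $r\ge k$ and $\operatorname{rank}(Z-E)\le k+2$, the Eckart–Young theorem gives

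$$
\|E\|_F^2-(r+k+2)\|E\|^2\le T\sum_{j>r}\lambda_j(M)\le\|E\|_F^2 .
$$

This estimator is therefore consistent. The variance $v_i$ is a continuous function of $(A,c,\pi,\Omega,\sigma^2)$ at the true values, so $\hat v_i\to v_i>0$. The claim follows from Theorem 4 and Slutsky's theorem. ∎
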